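# A Short Proof of a Corrected Regret Bound for Combinatorial Bandits with Recovery and Habituation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the main theorem of Adams, Boutilier, He and Mintz (2025), a logarithmic regret bound for their COBRAH-SB algorithm. Read literally, the theorem is false, so we cannot prove it verbatim. We give two counterexamples, one of which applies to every algorithm. We then prove the theorem with regret and separation defined as the original proof uses them, keeping the algorithm and its confidence radius unchanged. The proof consists of one chaining estimate and one counting argument, and it imports no result about bandits or maximum likelihood estimation. It also improves the bound: the number of super-arms, which can be exponential, is replaced by the number of arms.

## 1. Introduction

A decision maker who repeatedly divides a scarce resource among people faces two difficulties. Individual responses must be learned from observations, and each allocation changes later responses through habituation and recovery. Adams et al. (2025) model this problem as a combinatorial bandit with hidden states and known dynamics. Their Theorem 2 asserts that an upper confidence bound (UCB) policy, COBRAH-SB, has logarithmic regret.

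Their proof imports a concentration inequality and its supporting lemmas from Mintz et al. (2020). It then separates overestimation from underestimation, takes a union bound over three time indices and two arm indices, and sums over super-arms. We show that a single confidence event per round suffices, and we bound its failure probability directly.

### 1.1. Contributions

1. We prove the corrected regret bound (Theorem 2), with smaller constants. Each suboptimal round with valid confidence sets is charged to one observation of one arm.
2. We prove the required concentration inequality (Theorem 1) from Hoeffding's lemma and a union bound. The proof allows the sampling times to depend on past rewards.
3. We show that neither correction can be dropped (Propositions 3 and 4). Regret must be measured at the states the algorithm visits. Separation must also cover *candidate* parameters of an arm, since separating the true parameters of different arms is not enough.

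## 2. Literature review

We draw on two streams of work.

### 2.1. Nonstationary and combinatorial bandits

The closest earlier works are Adams et al. (2025), whose model and algorithm we analyze, and Mintz et al. (2020), who introduced the single-play model and its confidence sets. He and Mintz (2024) and Li et al. (2025) study related policies using the concentration inequality of Mintz et al. We know of no other proof of the COBRAH-SB bound.

Our count is the standard UCB argument of Auer et al. (2002), with the per-arm accounting of Chen et al. (2013) and Kveton et al. (2015). Arora et al. (2012) distinguish regret along the learner's trajectory from regret against a separate trajectory. Clerici et al. (2023) show that greedy play can have linear regret of the second kind. Our second counterexample uses the usual two-point method (Lattimore and Szepesvári 2020, Chapter 15).

### 2.2. Concentration of maximum likelihood estimators

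Bounding the error of a maximum likelihood estimator (MLE) by the supremum of a centered likelihood process is classical (van de Geer 2000). Mintz et al. follow this route through a uniform law of large numbers, treating the sampling times as given. We instead combine the martingale bound of Hoeffding (1963) and Azuma (1967) with chaining (Dudley 1967). Starting the chain at a scale that depends on the deviation level is also a known device (Talagrand 1994, Dirksen 2015).

## 3. Model description

Section 3.1 recalls the model, Section 3.2 lists the assumptions, and Section 3.3 states the concentration inequality. All proofs appear in full in the Electronic Companion below.

### 3.1. Combinatorial Bandits with Recovery and Habituation

There are $m$ arms, $n>m$ rounds, and a capacity $1\le C<m$. In round $t$ the decision maker plays a super-arm $S_t$ from the family $\mathcal S$ of $C$-element sets of arms, and observes the rewards $r_{i,t}$ for $i\in S_t$. Remark 2 covers sets of at most $C$ arms.

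Arm $i$ has an unknown parameter and initial state $\xi_i=(\theta_i,x_{i,1})$. This pair lies in a known compact convex set $K=\Theta\times\mathcal X\subset\mathbb R^d$ of Euclidean diameter $\rho>0$. (Adams et al. write $\operatorname{diam}$ for the largest norm, but their per-round bound requires the usual diameter.) States follow known dynamics
$$x_{i,t+1}=f_i(x_{i,t},y_{i,t}),\qquad y_{i,t}=\mathbf 1\{i\in S_t\}.$$

For a candidate $\xi\in K$, let $z_{i,t}(\xi)\in K$ be the parameter–state pair reached in round $t$ from $\xi$ under the actions actually taken. At $z\in K$, the reward has density or mass function $p(\cdot\mid z)$ and mean $g(z)$. We write $g_{i,t}(\xi)=g(z_{i,t}(\xi))$, and $g_{i,t}=g_{i,t}(\xi_i)$ for the true mean.

### 3.2. Technical Assumptions

We use Assumptions 1, 3, 4 and 5 of Adams et al. in the following form. Their log-concavity assumption is not needed.

**Assumption 1.** Given the past and $S_t$, the reward of each arm $i\in S_t$ has law $p(\cdot\mid z_{i,t}(\xi_i))$.

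**Assumption 2.** The function $g$ is $L_g$-Lipschitz on $K$. For every $r$ in the common support, $\log p(r\mid\cdot)$ is $L_f$-Lipschitz on $K$.

**Assumption 3.** Every reward law satisfies $\mathbb E e^{\lambda(r-\mathbb Er)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. Every log-likelihood ratio $\log[p(r\mid z)/p(r\mid z')]$ is $L_p$-Lipschitz in $r$ on the support.

When the support is finite, Assumption 2 guarantees that such an $L_p$ exists.

**Assumption 4.** Each $f_i(\cdot,y)$ is 1-Lipschitz. Hence so is each $z_{i,t}$.

Adams et al. declare $f$ to be a map $\mathcal X\times\{0,1\}\to\mathcal X$, as we do, although they sometimes display $\theta_i$ as a further argument. Remark 3 addresses that variant.

### 3.3. Preliminaries and Concentration Inequality

Let $T_{i,t-1}$ be the number of plays of arm $i$ before round $t$, and let $\hat\xi_{i,t}\in K$ be an MLE based on those plays. The trajectory Kullback–Leibler (KL) divergence of Mintz et al. is
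$$D_{i,t}(\xi\|\xi')=\sum_{s<t:\ i\in S_s}\mathrm{KL}\big(p(\cdot\mid z_{i,s}(\xi))\,\big\|\,p(\cdot\mid z_{i,s}(\xi'))\big).$$
The algorithm uses the constants
$$c_f=8L_f\operatorname{diam}(\mathcal X)\sqrt\pi+48\sqrt2\;2^{1/d}L_f\rho\sqrt{\pi d},\qquad B(\alpha)=\frac{c_f}{\sqrt{\log(1/\alpha)}}+\sqrt2L_p\sigma.$$
Note that $c_f\ge120L_f\rho\sqrt d$. We abbreviate
$$\beta_t=B(t^{-4})\sqrt{4\log t}=c_f+L_p\sigma\sqrt{8\log t}.$$

**Theorem 1 (Concentration).** Under Assumptions 1–4, for every policy, arm $i$ and round $2\le t\le n$,
$$\mathbb P\Big(D_{i,t}(\xi_i\|\hat\xi_{i,t})>\beta_t\sqrt{T_{i,t-1}}\Big)\le t^{-1}e^{-2\sqrt{\log t}}.$$
These bounds sum over $t\ge2$ to at most $1/2$.

## 4. Analysis of the COBRAH-SB Policy

We present the algorithm, then the regret bound, and finally the counterexamples.

### 4.1. COBRAH-SB Algorithm

In each round $t\le m$, the algorithm plays a super-arm containing arm $t$. In each later round it computes
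$$K_{i,t}=\Big\{\xi\in K: D_{i,t}(\xi\|\hat\xi_{i,t})\le\beta_t\sqrt{T_{i,t-1}}\Big\},\qquad U_{i,t}=\max_{\xi\in K_{i,t}}g_{i,t}(\xi),$$
and plays a super-arm maximizing $\sum_{i\in S}U_{i,t}$. This is Algorithm 1 of Adams et al. The maxima exist by continuity and compactness, and ties may be broken by any measurable rule.

### 4.2. COBRAH-SB Regret

The *gap* of a super-arm $S$ in round $t$ is
$$\max_{S'\in\mathcal S}\sum_{i\in S'}g_{i,t}-\sum_{i\in S}g_{i,t}.$$
Let $\Delta_t$ be the gap of $S_t$, and call round $t$ *bad* if $\Delta_t>0$. Let $\Delta_{\min}$ be the smallest positive gap of any super-arm in any round.

Theorem 2 of Adams et al. asserts that
$$\mathbb E R(n)\le CL_g\rho\,|\mathcal S|\left(\frac{4B(\lceil m/C\rceil^{-4})^2\log n}{\delta_{\min}^2}+\frac{m^2\pi^2}{3}\right).\tag{1}$$
Here $R(n)$ is the shortfall in total mean reward against an oracle that follows its own state trajectory, and
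$$\delta_{\min}=\min_{t,\ i\ne j}\left\{\frac{D_{i,t}(\xi_i\|\xi_j)}{T_{i,t-1}}:\ |g_{i,t}-g_{j,t}|\ge\frac{\Delta_{\min}}{2m}\right\},$$
where terms with $T_{i,t-1}=0$ are omitted.

Their proof works with two different quantities. First, it compares the oracle and the algorithm at the same state, so the regret it addresses is
$$\bar R(n)=\sum_{t=1}^n\Delta_t.$$
Second, it applies $\delta_{\min}$ to candidate parameters of a single arm. This happens in the step from $\psi_{\max}(\Lambda_t)\ge\Delta_{\min}/(2m)$ to $\Lambda_t\ge\delta_{\min}$, in their notation. Accordingly, we call a number $\delta>0$ a *separation constant* if, almost surely, for all arms $i$, rounds $m<t\le n$ and candidates $\xi,\xi'\in K$,
$$|g_{i,t}(\xi)-g_{i,t}(\xi')|\ge\frac{\Delta_{\min}}{2m}\quad\Longrightarrow\quad D_{i,t}(\xi\|\xi')\ge\delta\,T_{i,t-1}.\tag{2}$$
For example, for stationary arms with rewards in $[0,1]$, Pinsker's inequality allows $\delta=\Delta_{\min}^2/(2m^2)$.

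**Theorem 2 (Regret bound).** Under Assumptions 1–4, for every separation constant $\delta$, COBRAH-SB satisfies
$$\mathbb E\bar R(n)\le CL_g\rho\,m\left(\frac{4B(n^{-4})^2\log n}{\delta^2}+\frac32\right).$$
In particular, (1) holds with $\bar R$ and $\delta$ in place of $R$ and $\delta_{\min}$.

The theorem follows from two propositions.

**Proposition 1 (Cost of a round).** For every $t$, we have $\Delta_t\le CL_g\rho$.

**Proposition 2 (Number of bad rounds).** The expected total number of bad rounds is at most $m\big(\beta_n^2/\delta^2+3/2\big)$.

The idea is as follows. If all confidence sets contain the truth and the round is bad, then some played arm has a wide confidence set. By (2), that arm has at most $\beta_n^2/\delta^2$ observations, and playing it gives it one more.

**Remark 1.** The proof needs (2) only when $T_{i,t-1}>\beta_n^2/\delta^2$, and only with $2C$ in place of $2m$. Thus the first few observations need not identify the parameter.

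**Remark 2.** Suppose $\mathcal S$ contains all sets of at most $C$ arms. Proposition 2 and its proof are unchanged, and Proposition 1 still holds for $t>m$ (see EC.2). Only the $m$ arbitrary initialization rounds can cost more. They do not if $g\ge0$ and they use the full capacity.

**Remark 3.** Suppose the dynamics depend on $\theta$ and all maps $z_{i,t}$ are $\kappa$-Lipschitz. The same proof works whenever $c_f\ge10\kappa L_f\rho\sqrt d$. The published radius therefore covers $\kappa\le12$, and an enlarged $c_f$ covers any fixed $\kappa$. We make no claim when there is no uniform $\kappa$.

### 4.3. Counterexamples to the Printed Statement

Both examples have $m=2$ and $C=1$. They satisfy Assumptions 1–5 of Adams et al., including log-concavity, with $L_f=1$.

**Proposition 3 (The regret must be changed).** There is an instance in which, for all $n\ge3$, the number $2^{-9}$ is a separation constant and $\delta_{\min}\ge2^{-9}$, yet COBRAH-SB has $R(n)\ge(n-1)/8$.

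**Proposition 4 (The separation must be changed).** There is a stationary model with the following property. For every policy and every $n\ge4$, some choice of true parameters gives $\delta_{\min}\ge2/25$ and
$$\mathbb ER(n)=\mathbb E\bar R(n)\ge\sqrt n/20.$$

In both cases the right side of (1) is $O(\log n)$ with an absolute constant. Hence (1) fails for large $n$, and it still fails if only one of the two corrections is made.

## 5. Conclusion

COBRAH-SB has logarithmic regret along its own trajectory when candidate parameters are separated by a constant independent of the horizon. This follows from one concentration estimate and one count, with a factor $m$ in place of $|\mathcal S|$. Competing with an oracle on a separate trajectory requires further assumptions on the dynamics.

---

# Electronic Companion: Proofs of Theoretical Results

The regret bound uses Hoeffding's lemma: if $|Y|\le a$, then $\mathbb Ee^{\lambda(Y-\mathbb EY)}\le e^{\lambda^2a^2/2}$ for all real $\lambda$. The counterexamples use the chain rule for KL divergence and Pinsker's inequality, $\mathrm{KL}(P\|Q)\ge2(P(A)-Q(A))^2$ for every event $A$.

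## EC.1. Theorem 1

**Lemma EC.1.** Let $X$ be a process on $K$ with continuous paths that vanishes at a fixed point $\xi_*$. Let $L,\nu\ge0$, and suppose that for all $\xi,\xi'\in K$ and $v>0$,
$$\mathbb P\Big(X(\xi)-X(\xi')>v\min\{L\|\xi-\xi'\|,\nu\}\Big)\le e^{-v^2/2}.\tag{3}$$
Then, for every $w\ge0$,
$$\mathbb P\Big(\sup_KX>10L\rho\sqrt d+\nu w\Big)\le e^{-w^2/2-w}.$$

*Proof.* For $j\ge0$, put
$$M=1+w/\sqrt d,\qquad \varepsilon_j=2^{-j}\rho/M,\qquad v_j=w+(j+2)\sqrt d.$$
Let $N_j$ be a maximal $\varepsilon_j$-separated subset of $K$. Comparing volumes of balls gives
$$|N_j|\le(1+2\rho/\varepsilon_j)^d\le(3\cdot2^jM)^d\le(3\cdot2^j)^de^{w\sqrt d}.$$
Link each point of $N_0$ to $\xi_*$. For $j\ge1$, link each point of $N_j$ to a point of $N_{j-1}$ within distance $\varepsilon_{j-1}$. Apply (3) with $v=v_j$ to each link leaving $N_j$. The probability that some link exceeds its bound is at most
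$$\sum_{j\ge0}|N_j|e^{-v_j^2/2}\le e^{-w^2/2-w}\sum_{j\ge0}\Big(3\cdot2^je^{-(j+2)^2/2}\Big)^d\le e^{-w^2/2-w},$$
because the quantity in parentheses is at most $2^{-j-1}$.

Suppose no link exceeds its bound. Follow the links from any $\xi\in\bigcup_jN_j$ to $\xi_*$. Since $v_j\le(j+2)M\sqrt d$,
$$X(\xi)\le v_0\min\{L\rho,\nu\}+\sum_{j\ge1}L\varepsilon_{j-1}v_j\le\nu w+L\rho\sqrt d\,\Big(2+\sum_{j\ge1}(j+2)2^{1-j}\Big).$$
The last parenthesis equals $10$. These points $\xi$ are dense in $K$, so continuity finishes the proof. ∎

*Proof of Theorem 1.* Fix $i$ and $k\ge1$. Let $I_s$ indicate that round $s$ is one of the first $k$ plays of arm $i$. Let $\mathbb E_s$ denote expectation given the past and $S_s$, which together determine $I_s$ and $z_{i,s}$. Define
$$\ell_s(\xi)=\log\frac{p(r_{i,s}\mid z_{i,s}(\xi))}{p(r_{i,s}\mid z_{i,s}(\xi_i))},\qquad X_k(\xi)=\frac1{\sqrt k}\sum_{s=1}^nI_s\big(\ell_s(\xi)-\mathbb E_s\ell_s(\xi)\big).$$
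The process $X_k$ has Lipschitz paths and vanishes at $\xi_i$.

We verify (3) with $L=L_f$ and $\nu=\sqrt2L_p\sigma$. Fix $\xi,\xi'$ and write $\ell_s(\xi)-\ell_s(\xi')=h_s(r)$, where $r=r_{i,s}$. By Assumptions 2 and 4, $|h_s|\le L_f\|\xi-\xi'\|$. By Assumption 3, $h_s$ is $L_p$-Lipschitz. If $r'$ is a conditionally independent copy of $r$, then Jensen's inequality and symmetry give
$$\mathbb E_se^{\lambda(h_s-\mathbb E_sh_s)}\le\mathbb E_s\cosh\big(\lambda(h_s(r)-h_s(r'))\big)\le\mathbb E_s\cosh\big(\lambda L_p(r-r')\big)\le e^{\lambda^2\nu^2/2}.$$
Together with Hoeffding's lemma, this bounds the left side by $e^{\lambda^2a^2/2}$, where $a=\min\{L_f\|\xi-\xi'\|,\nu\}$. Successive conditioning now yields
$$\mathbb E\exp\Big(\sum_{s=1}^nI_s\big[\lambda(h_s-\mathbb E_sh_s)-\lambda^2a^2/2\big]\Big)\le1.$$
Since $\sum_sI_s\le k$, Markov's inequality with $\lambda=v/(a\sqrt k)$ proves (3). If $a=0$, the increment vanishes almost surely and (3) is immediate.

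On the event $T_{i,t-1}=k$, the rounds with $I_s=1$ are exactly the plays of arm $i$ before round $t$. Thus $\sum_sI_s\mathbb E_s\ell_s(\xi)=-D_{i,t}(\xi_i\|\xi)$ for every $\xi$. Also $\sum_sI_s\ell_s(\hat\xi_{i,t})\ge0$ by the definition of the MLE. Hence
$$D_{i,t}(\xi_i\|\hat\xi_{i,t})\le\sqrt k\,\sup_KX_k.$$
Take $w=2\sqrt{\log t}$, so that $\beta_t\ge10L_f\rho\sqrt d+\nu w$. Lemma EC.1 gives
$$\mathbb P\Big(\sup_KX_k>\beta_t\Big)\le t^{-2}e^{-2\sqrt{\log t}}.$$
Summing over $1\le k<t$ proves the inequality, since the event in the theorem is impossible when $T_{i,t-1}=0$. Finally,
$$\sum_{t\ge2}t^{-1}e^{-2\sqrt{\log t}}\le\int_1^\infty t^{-1}e^{-2\sqrt{\log t}}\,dt=\int_0^\infty2ue^{-2u}\,du=\tfrac12.\qquad∎$$

## EC.2. Proposition 1

*Proof.* Pair the $C$ arms of an optimal super-arm with those of $S_t$. Any two values of $g$ differ by at most $L_g\rho$. ∎

For Remark 2, let $t>m$ and note that each $U_{i,t}$ is a value of $g$. If $g>0$ on $K$, both super-arms have $C$ arms. If $g<0$ on $K$, both are empty. Otherwise $0$ is a value of $g$, and we pad both sums with zeros before pairing.

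## EC.3. Proposition 2

*Proof.* Call a round $t>m$ *covered* if $\xi_i\in K_{i,t}$ for every $i$. By Theorem 1, the expected number of rounds $t>m$ that are not covered is at most $m/2$.

Let $t$ be covered and bad. Then $U_{i,t}\ge g_{i,t}$ for all $i$. Since $S_t$ maximizes the sum of the indices,
$$\Delta_{\min}\le\Delta_t\le\sum_{i\in S_t}(U_{i,t}-g_{i,t}).$$
So some $i\in S_t$ has $U_{i,t}-g_{i,t}\ge\Delta_{\min}/C$. Both $U_{i,t}$ and $g_{i,t}$ are values of $g_{i,t}(\cdot)$ on $K_{i,t}$. By the triangle inequality, some $\xi\in K_{i,t}$ satisfies
$$|g_{i,t}(\xi)-g_{i,t}(\hat\xi_{i,t})|\ge\frac{\Delta_{\min}}{2C}\ge\frac{\Delta_{\min}}{2m}.$$
Now (2) and the definition of $K_{i,t}$ give
$$\delta\,T_{i,t-1}\le D_{i,t}(\xi\|\hat\xi_{i,t})\le\beta_n\sqrt{T_{i,t-1}}.$$
Therefore $1\le T_{i,t-1}\le\beta_n^2/\delta^2$.

Charge round $t$ to the pair $(i,T_{i,t-1})$. Arm $i$ is played in round $t$, so its count increases and no pair is charged twice. There are thus at most $m\beta_n^2/\delta^2$ covered bad rounds. Adding the $m$ initialization rounds and the uncovered rounds completes the proof. ∎

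## EC.4. Theorem 2

*Proof.* Multiply the bounds of Propositions 1 and 2, and substitute $\beta_n^2=4B(n^{-4})^2\log n$.

For the comparison with (1), note that $m\le\binom mC=|\mathcal S|$ and $3/2\le m^2\pi^2/3$. Also $B(n^{-4})\le B(\lceil m/C\rceil^{-4})$, because $B$ is nondecreasing on $(0,1)$ and $n\ge\lceil m/C\rceil\ge2$. ∎

## EC.5. Proposition 3

*Proof.* Let $\Theta=\mathcal X=[0,1]$, and let rewards be Bernoulli with mean $(1+x)/4$. Both log-probabilities are 1-Lipschitz. Give both arms the 1-Lipschitz dynamics
$$f(x,1)=x,\qquad f(x,0)=\min\{x,1/2\}.$$
Start arm 1 at $x=1$ and arm 2 at $x=0$.

The oracle, whether it is myopic or plans ahead, always plays arm 1 and earns the largest possible mean, $1/2$. COBRAH-SB plays arm 2 in round 2, after which arm 1 stays in state $1/2$. The algorithm therefore earns mean at most $3/8$ in each round from round 2 onward, and $R(n)\ge(n-1)/8$.

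Here $\Delta_{\min}=1/8$, so the threshold in (2) is $1/32$. Under common inputs, the distance between two candidate states never increases. If two candidate means differ by at least $1/32$ in round $t$, they did so in every earlier round. By Pinsker's inequality, each term of $D_{i,t}$ is then at least $2(1/32)^2=2^{-9}$, which proves (2).

Under any inputs, the means generated by $\xi_1$ and $\xi_2$ differ by at least $1/8$. Hence $\delta_{\min}\ge2^{-9}$ as well. ∎

## EC.6. Proposition 4

*Proof.* Let $\Theta=[-1/2,1/2]$, $\mathcal X=[0,1]$ and $f(x,y)=x$, so that $R=\bar R$. Let the reward equal $0$, $1$ or $2$ with respective probabilities
$$\frac{2+x-\theta}{10},\qquad\frac{6-2x}{10},\qquad\frac{2+x+\theta}{10}.$$
The middle probability is the largest, so the law is log-concave. The log-probabilities have gradients of norm less than $1$, the support is finite, and the mean is $1+\theta/5$.

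Put $\eta=n^{-1/2}\le1/2$. Consider the two instances with $\xi_1=(0,0)$ and $\xi_2=(\pm\eta,1)$. In each, the two arms give reward $1$ with probabilities $3/5$ and $2/5$. By Pinsker's inequality, their divergence in either direction is at least $2/25$. Thus $\delta_{\min}\ge2/25$ on every run.

The two instances differ only in arm 2, whose two laws have divergence
$$\frac\eta5\log\frac{3+\eta}{3-\eta}\le\frac\eta5\cdot\frac{2\eta}{3-\eta}\le\frac{4\eta^2}{25}.$$
Fix any policy, and let $\mathbb P_+$ and $\mathbb P_-$ be the laws of the whole history. By the chain rule, $\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le4n\eta^2/25=4/25$. By Pinsker's inequality, they differ on any event by less than $1/2$. For every $t$, therefore,
$$\mathbb P_+(S_t\ne\{2\})+\mathbb P_-(S_t=\{2\})\ge\tfrac12.$$
Each of these events costs at least $\eta/5$ in its own instance. The two expected regrets thus sum to at least $n\eta/10=\sqrt n/10$, and one of them is at least $\sqrt n/20$. ∎
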